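\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand\vmax{\overline{v}}
\newcommand\E{\mathbb{E}}
\newcommand\Rlow{\underline{R}}

\begin{document}

\title{Distributionally Robust Reserve Prices:\\ A Short Proof by Pooling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller runs a second-price auction with a deterministic reserve price and at least two bidders, whose private values are nonnegative and iid. She knows the mean value and an upper bound on either the values or their variance. \citet{suz} proved that a reserve equal to her own valuation maximizes her worst-case expected revenue. We give one short proof for both cases. It compares two auctions directly and never computes a worst-case distribution. The proof works for every nonempty set of value distributions with a common mean that is closed under pooling values at their conditional average. In particular, it allows upper bounds on any number of higher moments.
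\end{abstract}

Keywords: Robust mechanism design; Reserve prices; Second-price auctions; Mean-preserving contractions

JEL codes: D44, D82

\section{Introduction}

A seller who knows the distribution of bidders' values typically gains from a reserve price above her own valuation $c$. \citet{suz} showed that the gain vanishes for a seller who evaluates reserve prices by their worst case and knows only that values are iid with a given mean, together with either (1) an upper bound on values or (2) an upper bound on variance. In a second-price auction with $n\geq 2$ bidders, no deterministic reserve $r$ then guarantees more than $r=c$ does.

His proof first solves Nature's revenue minimization problem at $r=c$, by pointwise minimization of a Lagrangian that is nonconvex for $n\geq3$. It then constructs a ``threat distribution'' for every other reserve and differentiates revenue along this family. The two settings need separate calculations. In setting (2), the threat distributions are defined implicitly by three nonlinear equations.

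In this paper, we show that these calculations can be avoided. Take \emph{any} feasible distribution and a reserve $r$ between $c$ and the mean. Choose a lower tail of the distribution whose average is $r$, and collapse it to the point $r$. The new distribution is still feasible. Now compare reserve $r$ under the new distribution with reserve $c$ under the old one. The higher reserve can help only when exactly one bidder lies outside the collapsed tail, and it then collects $r$. But in the original auction that bidder pays at least the value of any given rival, and this value averages $r$. So the higher reserve gains nothing.

This is the whole argument. The only property of the feasible set it uses is that pooling values preserves feasibility. It therefore proves both main theorems of \citet{suz} at once, for all $n\geq2$ and all admissible parameters, and it extends to other upper bounds on dispersion. It does not produce the worst-case distributions or the value of the guarantee, which the original method does.

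\subsection{Related literature}

The result in settings (1) and (2) is due to \citet[Theorems 1 and 2]{suz}; our description of his proof refers to the 2020 arXiv version. We keep his idea of answering each reserve with a distribution that is bad enough, though not necessarily the worst. He relates that idea to \citet{heli}. His threat distributions also have an atom at the reserve, and his Lemma 1 also modifies an arbitrary distribution, in a different way and with the reserve held at $c$.

Pooling a lower tail so that its mean equals a cutoff is a standard device in the persuasion literature following \citet{kg}. With one buyer, it describes the worst information structure for a posted price; see \citet{lm}, and \citet{rs} for related analysis. The view of a rival's bid as a substitute for a reserve goes back at least to \citet{bk}. Our contribution is the comparison in section \ref{second}: with two or more iid bidders, this pooling removes the entire benefit of the reserve, distribution by distribution. We are not aware of an earlier proof along these lines.

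Other work studies neighboring problems. \citet{bt} find the maxmin \emph{random} reserve in setting (1) with $c=0$, using a saddle point of a Lagrangian. \citet{cy} find the worst distribution in that setting when the seller responds with an optimal auction. \citet{bctyz} find robustly optimal mechanisms for a seller who knows the expected highest or second-highest value. Our proof uses no result from the papers above.

\subsection{Organization of the paper}

Section \ref{model} recalls the model. Section \ref{mainsec} states and proves the theorem, then discusses uniqueness and an example. Section \ref{conc} collects extensions.

\section{The model}\label{model}

The model is that of \citet{suz}. One object is offered to $n\geq2$ bidders in a second-price auction with a deterministic reserve $r\geq0$. Bidders bid their values $v_1,\dots,v_n$, which are independent draws from a distribution $F$ on $[0,\infty)$ with mean $m\in(0,\infty)$. The distribution may have atoms. The seller values the object at $c\in[0,m)$. Writing $v_{(1)}\geq v_{(2)}$ for the two highest values, her payoff is
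\[
\pi_r(v):=\begin{cases}
c, & v_{(1)}\leq r;\\
\max\{r,v_{(2)}\}, & v_{(1)}>r.
\end{cases}
\]
As in the original model, a sale requires a bid strictly above the reserve; section \ref{conc} treats the other convention. Note that
\begin{equation}\label{pic}
\pi_c(v)=\max\{c,v_{(2)}\}.
\end{equation}

Expected revenue, including the value of an unsold object, is $R(F,r):=\E\,\pi_r(v)$. It is finite because $0\leq\pi_r(v)\leq c+\sum_i v_i$. The seller knows only that $F$ lies in a set $\Delta$, from which Nature chooses after seeing $r$. A reserve is \emph{maxmin} if it maximizes the guarantee
\[
\Rlow(r):=\inf_{F\in\Delta}R(F,r)
\]
over $r\geq0$. The two sets of main interest are
\begin{itemize}
\item $\Delta_1(m,\vmax)$, the distributions on $[0,\vmax]$ with mean $m$, where $\vmax>m$;
\item $\Delta_2(m,\sigma^2)$, the distributions on $[0,\infty)$ with mean $m$ and variance at most $\sigma^2$.
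\end{itemize}

To \emph{pool} a random variable $X$ on an event $A$ of positive probability is to replace it by the constant $\E[X\mid A]$ on $A$, leaving it unchanged elsewhere. The event need not be determined by $X$, so it may split an atom. We call $\Delta$ \emph{closed under pooling} if pooling a random variable with distribution in $\Delta$ always gives one with distribution in $\Delta$.

Pooling preserves the mean and any bounds on values. It does not raise the second moment, since $\E[X\mid A]^2\leq\E[X^2\mid A]$. Hence both $\Delta_1(m,\vmax)$ and $\Delta_2(m,\sigma^2)$ are closed under pooling.

\section{Known mean and upper bound on values or variance}\label{mainsec}

\subsection{The result}

\begin{theorem}[\textbf{Main result}]\label{main}
Let $n\geq2$. Let $\Delta$ be $\Delta_1(m,\vmax)$, $\Delta_2(m,\sigma^2)$, or any other nonempty set of distributions on $[0,\infty)$ with mean $m$ that is closed under pooling. Then the seller's valuation $c$ is a maxmin reserve price.
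\end{theorem}

\subsection{The proof}

Fix $F\in\Delta$ and $r\geq0$. It suffices to find $\hat F\in\Delta$ with
\begin{equation}\label{goal}
R(\hat F,r)\leq R(F,c).
\end{equation}
Indeed, this gives $\Rlow(r)\leq R(F,c)$ for every $F\in\Delta$, and so $\Rlow(r)\leq\Rlow(c)$.

If $r\leq c$, then $\pi_r\leq\pi_c$ by \eqref{pic}, and we take $\hat F=F$. If $r\geq m$, we pool all values at $m$. The object is then never sold, so $R(\hat F,r)=c\leq R(F,c)$. From now on, $c<r<m$.

\subsubsection{First step: pooling the lower tail}

Write $v_i=Q(u_i)$, where $u_1,\dots,u_n$ are independent and uniform on $(0,1)$, and $Q(u):=\inf\{x:F(x)\geq u\}$ is the quantile function. It is nondecreasing, and $Q(u)\leq r$ if and only if $u\leq F(r)$. The continuous function $t\mapsto\int_0^t(Q(u)-r)\,du$ is thus nonpositive at $t=F(r)$, and it equals $m-r>0$ at $t=1$. So there is $q\in[F(r),1)$ with
\begin{equation}\label{avg}
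\int_0^q(Q(u)-r)\,du=0.
\end{equation}
Call bidder $i$ \emph{low} if $u_i\leq q$, and \emph{high} otherwise. A high bidder's value is strictly above $r$ and weakly above every low bidder's value.

Set $\hat v_i:=r$ if $i$ is low, and $\hat v_i:=v_i$ if $i$ is high. The $\hat v_i$ are iid; let $\hat F$ be their distribution. If $q>0$, then \eqref{avg} says that $\hat v_i$ is $v_i$ pooled on $\{u_i\leq q\}$. If $q=0$, then $\hat F=F$. Either way, $\hat F\in\Delta$.

\subsubsection{Second step: comparing the two auctions}\label{second}

Let $H$ be the set of high bidders. We compare $\pi_r(\hat v)$ with $\pi_c(v)$ for each possible $H$.

\medskip\noindent
\textbf{Case 1.} $H$ is empty. Every $\hat v_i$ equals $r$, so $\pi_r(\hat v)=c\leq\pi_c(v)$.

\medskip\noindent
\textbf{Case 2.} $|H|\geq2$. The two highest values exceed $r$ and are unchanged by pooling, so $\pi_r(\hat v)=v_{(2)}\leq\pi_c(v)$.

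\medskip\noindent
\textbf{Case 3.} $H=\{i\}$. Now $\pi_r(\hat v)=r$. Fix a bidder $j\neq i$, which is possible as $n\geq2$. Since $v_i\geq v_j$, we have $\pi_c(v)\geq v_{(2)}\geq v_j$. By independence and \eqref{avg},
\begin{align*}
\E\big[(\pi_c(v)-\pi_r(\hat v))\mathbf 1_{\{H=\{i\}\}}\big]
&\geq\E\big[(v_j-r)\mathbf 1_{\{H=\{i\}\}}\big]\\
&=(1-q)\,q^{n-2}\int_0^q(Q(u)-r)\,du=0.
\end{align*}

Summing over all possible $H$ gives $\E\,\pi_r(\hat v)\leq\E\,\pi_c(v)$. This is \eqref{goal}, and theorem \ref{main} is proved. \hfill$\square$

\subsection{Uniqueness}

\citet{suz} shows that $c$ need not be the only maxmin price. The comparison above also restricts where the others can lie.

\begin{proposition}\label{shape}
Under the assumptions of theorem \ref{main}:
\begin{enumerate}
\item $\Rlow$ is nondecreasing on $[0,c]$ and nonincreasing on $[c,\infty)$. Hence the maxmin prices form an interval containing $c$.
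\item If $F^*\in\Delta$ satisfies $R(F^*,c)=\Rlow(c)$, then no price $r>c$ with $F^*(r)>0$ is maxmin.
\end{enumerate}
\end{proposition}

\begin{proof}
For part 1, first let $r<s\leq c$. If $v_{(1)}\leq s$, then $\pi_r(v)\leq c=\pi_s(v)$. Otherwise both reserves lead to a sale, and again $\pi_r(v)\leq\pi_s(v)$. So $\Rlow(r)\leq\Rlow(s)$.

Next let $c\leq s<r$. For $r>c$, the proof of \eqref{goal} used only two properties of $\pi_c$: it is always at least $c$, and it is at least $v_{(2)}$ when $v_{(1)}>r$. Both hold for $\pi_s$. So $R(\hat F,r)\leq R(F,s)$, and again $\Rlow(r)\leq\Rlow(s)$.

For part 2, we show that \eqref{goal} is strict for $F=F^*$. If $r\geq m$, this is because $m>c$, so that $v_{(2)}>c$ with positive probability. If $r<m$, then $q\geq F^*(r)>0$, and a low bidder's value has conditional mean $r>c$. With positive probability, therefore, all bidders are low and have values above $c$. On that event the inequality in Case 1 is strict.
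\end{proof}

\subsection{Example: $n=2$}

Let $c=0$ and let $F$ be uniform on $[0,1]$, so that $R(F,0)=1/3$. Under $F$, the reserve $r=1/4$ would raise revenue to $3/8$. Nature responds by pooling $[0,1/2]$ at its mean $1/4$.

If both bidders are high, the price is the same as in the original auction without a reserve. If exactly one is high, the seller receives $1/4$ in place of a price that averaged $1/4$. If both are low, which has probability $1/4$, she loses a price that averaged $1/6$. Thus $R(\hat F,1/4)=1/3-1/24$.

\section{Conclusion}\label{conc}

A reserve above the seller's valuation is useful only when the winner's rivals are all weak. If Nature can pool the weak values at the reserve, then the reserve collects no more, on average, than those rivals would have forced the winner to pay. We close with three extensions, all for $n\geq2$ iid bidders and deterministic reserves.

\begin{itemize}
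\item \textbf{Higher moments and other measures of dispersion.} By Jensen's inequality, pooling preserves every constraint $\E\,\varphi(v_i)\leq b$ with $\varphi$ convex. So theorem \ref{main} covers a known mean together with any feasible collection of such constraints. Examples are simultaneous upper bounds on values, variance, mean absolute deviation and the moments $\E\,v_i^k$, $k\geq2$. It also covers the set of all mean-preserving contractions of a given distribution. It does not settle the question, raised by \citet{suz}, of a seller who knows three or more moments \emph{exactly}.

\item \textbf{Exactly known variance.} The distributions with mean $m$ and variance exactly $\sigma^2>0$ do not form a set closed under pooling. However, they give the same guarantee as $\Delta_2(m,\sigma^2)$ at every $r$, so $c$ remains maxmin, as \citet{suz} also observes.

To see this, let $F\in\Delta_2(m,\sigma^2)$ have variance $\tau^2<\sigma^2$, and let $\varepsilon\in(0,1)$. Put $V:=\tau^2+(\sigma^2-\tau^2)/\varepsilon$. The distribution $G$ on $\{0,m+V/m\}$ with mean $m$ has variance $V$. Hence $F_\varepsilon:=(1-\varepsilon)F+\varepsilon G$ has mean $m$ and variance $\sigma^2$. Under $F_\varepsilon$, the probability that some bidder draws from $G$ is at most $n\varepsilon$. Conditional on which bidders do so, the expected payoff is at most $c+nm$. Therefore $R(F_\varepsilon,r)\leq R(F,r)+n\varepsilon(c+nm)$, and we let $\varepsilon\to0$.

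\item \textbf{Bids equal to the reserve.} Suppose the object is also sold when $v_{(1)}=r$, and call the resulting payoff $\pi'_r$. For $r\leq c$ we have $\pi'_r\leq\pi_c=\pi'_c$. For $c\leq s<r$ we have $\pi'_r\leq\pi_s+(r-s)$, so the new guarantee at $r$ is at most $\Rlow(s)+r-s\leq\Rlow(c)+r-s$. Letting $s\uparrow r$ shows that $c$ is still maxmin.
\end{itemize}

\end{document}
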